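# Balance-Then-Precondition: The Complexity of Choosing Row and Column Scales for Localized Spectral Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Normalize-Then-Precondition framework replaces orthogonalization by a diagonal rescaling followed by the contraction of $r$ leading singular values. We study the cost of choosing the rescaling well. Dividing by row or column norms can be arbitrarily far from optimal. We introduce **BalancePre**, which instead chooses scales so that the largest and smallest modes put matching mass on each coordinate. It comes within a factor two of the best condition number $\kappa^\star$ attainable at budget $r$, using $\widetilde O(r+\kappa^\star)$ matrix-vector products. It contracts $O(r)$ modes when the shorter axis is rescaled, and $O(r\log\Lambda)$ modes when both axes of a square matrix are rescaled by factors in $[1/\Lambda,\Lambda]$. As a result, an $n\times n$ linear system can be solved in $\widetilde O(n^2+r^\omega)$ time whenever *unknown*, polynomially bounded row and column scales make it well conditioned apart from $r$ large singular values. Two hardness theorems complement the algorithm. Under the Unique Games Conjecture, its trade-off between range, accuracy and budget for square matrices is optimal up to a constant. For the longer axis of a rectangular matrix, even an almost polynomial increase of the budget does not suffice, unless NP has quasi-polynomial-time algorithms.

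## 1 Introduction

Diagonal scaling and low-rank correction are two inexpensive ways to improve the spectrum of a matrix. Gong et al. (2026) combine them in a matrix optimizer. Muon (Jordan et al., 2024) sends every singular value of an update $X$ to one. Their NormPre-L instead normalizes rows or columns, alternating between the two, and then contracts at most $r$ leading modes. Its update has the form

$$
T=\underbrace{P}_{\text{contracts }r\text{ modes}}\ \underbrace{D\,X\,E}_{\text{diagonal scales}} .
$$

The second stage is solved by a partial singular value decomposition. The first stage, however, is fixed by row or column norms. These norms may be dominated by the very modes that the second stage is about to remove. One needs the scales to identify the outlying modes, and the outlying modes to identify the scales. This circularity leads to our question:

> ***Can the best scales for a localized preconditioner be found as cheaply as they can be used?***

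Earlier fast algorithms treat one side of the circle. Jambulapati et al. (2023) find near-optimal scales on one axis when there are no outlying modes. Dereziński and Sidford (2025) solve systems with $r$ outlying modes when no rescaling is needed. We treat the joint problem and find that its complexity depends on which axes are rescaled.

Our contributions are as follows.

**(a) Spectral Balancing.** ***Structurally***, we show that norm-based scaling can be arbitrarily bad even when almost half of the spectrum is corrected afterwards. We replace it by a convex potential whose gradient compares the top and the bottom of the spectrum (Section 2).

**(b) The BalancePre Algorithm.** ***Algorithmically***, we compete with the jointly optimal scales and correction at the additive cost $\widetilde O(r+\kappa^\star)$ (Theorem 1). For linear systems, this is optimal up to logarithmic factors even if the scales are given. We derive a nearly linear-time solver and a spectral descent guarantee (Corollaries 1 and 2).

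**(c) A Trichotomy by Orientation.** ***Computationally***, we separate three cases (Section 4). The shorter axis costs a constant factor in the budget. Both axes of a square matrix cost a factor governed by the logarithm of the range. The longer axis costs at least an almost polynomial factor.

## 2 Geometric Foundations of Balance-Then-Precondition

This section defines the joint optimum (Section 2.1), compares it with norm-based scaling (Section 2.2) and introduces the potential (Section 2.3).

Throughout, $X\in\mathbb R^{m\times n}$ with $m\le n$, so rows form the shorter axis. Its singular values $\sigma_1\ge\dots\ge\sigma_m$ lie in $[1/\Lambda,\Lambda]$ for a known $\Lambda\ge2$. The matrices $D,E$ are positive and diagonal. They have *range* $\Lambda$ if their diagonal entries lie in $[1/\Lambda,\Lambda]$. Unmarked norms are Euclidean or spectral, and algorithms use exact arithmetic.

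### 2.1 Localized Preconditioning and the Joint Optimum

A *localized preconditioner with budget* $r$ is a matrix $P=I+U(\Theta^{-1/2}-I)U^\top$, where $U$ has at most $r$ orthonormal columns and $\Theta\succeq I$ is diagonal.

> **Condition Number at Budget $r$.** For $r<m$ and $Y\in\mathbb R^{m\times n}$ of full row rank, the least condition number of $PY$ over such $P$ is
> $$\kappa_r(Y):=\sigma_{r+1}(Y)/\sigma_m(Y).$$

Indeed, $PY-Y$ has rank at most $r$, so $\|PY\|\ge\sigma_{r+1}(Y)$. Also $\|P\|\le1$, so $\sigma_m(PY)\le\sigma_m(Y)$. Clipping the top $r$ singular values to $\sigma_{r+1}(Y)$ attains both bounds. The joint optima are therefore

$$
\kappa^{\rm row}_r(X):=\inf_D\kappa_r(DX),\qquad
\kappa^{\rm both}_{r,\Lambda}(X):=\min_{D,E\text{ of range }\Lambda}\kappa_r(DXE).
$$

### 2.2 The Failure of Diagonal-Gram Normalization

**Proposition 1.** *For every even $m\ge4$ and every $M\ge1$, there is an $X\in\mathbb R^{m\times m}$ whose rows and columns all have unit norm, such that $\kappa_1^{\rm row}(X)=1$ and $\kappa_s(X)\ge M$ for all $s<m/2$.*

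*Proof.* Let $G$ be diagonal, with half of its diagonal entries equal to $1/2$ and half equal to $1/(2M^2)$. Put $v_i=\sqrt{1-G_{ii}}$ and $X=(G+vv^\top)^{1/2}$. Then $X$ is symmetric and $X^2$ has unit diagonal. The Gram matrix of $G^{-1/2}X$ is the identity plus a positive rank-one matrix, so $\kappa_1^{\rm row}(X)=1$. Interlacing gives $\sigma_{m/2}(X)^2\ge1/2$ and $\sigma_m(X)^2\le1/(2M^2)$. ∎

Alternating row and column normalization never moves this matrix. Yet a different row scaling, followed by the contraction of one mode, makes it orthogonal.

### 2.3 Spectral Balancing

We treat both optima through a symmetric matrix $S\in\mathbb R^{d\times d}$ and a budget $\bar r$:

$$
\text{rows only: } S=XX^\top,\ \bar r=r;\qquad
\text{both axes, } m=n:\ S=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\ \bar r=2r .
$$

For $z\in\mathbb R^d$, let $B(z)=e^{\operatorname{Diag}(z)/2}Se^{\operatorname{Diag}(z)/2}$. This is the matrix obtained from $Y=DXE$ by the same construction, where $e^{\operatorname{Diag}(z)/2}$ equals $D$ or $D\oplus E$. In the second case, each singular value of $Y$ appears twice in $B(z)$.

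Let $(\lambda_j,x_j)$ be orthonormal eigenpairs of $B(z)$, and put $\ell_j=\log|\lambda_j|$. Fix a target $K\ge1$, a margin $\theta>0$ and an even integer $p\ge2$. Define

$$
\phi(x)=\int_{-\infty}^x\frac{dy}{(1+e^{-py})^2},\qquad
F_+(z)=\sum_j\phi(\ell_j-\log K-2\theta),\qquad
F_-(z)=\sum_j\phi(-\ell_j-2\theta).
$$

The function $\phi$ is a smoothed hinge. Thus $F_\pm$ charge each mode its logarithmic distance from a slightly enlarged window $[1,K]$. The associated soft projectors are

$$
\Pi_+=\sum_j\phi'(\ell_j-\log K-2\theta)\,x_jx_j^\top,\qquad
\Pi_-=\sum_j\phi'(-\ell_j-2\theta)\,x_jx_j^\top .
$$

Write $u_\pm=\operatorname{diag}(\Pi_\pm)$ and $t_\pm=\operatorname{tr}\Pi_\pm$.

> **Balancing Representation.** For $\alpha>0$, the potential $F=F_++\alpha F_-$ is convex in $z$, and $\nabla F=u_+-\alpha u_-$.

This is proved in Lemma 1. A descent step shrinks the coordinates that carry too much top mass and enlarges those that carry too much bottom mass.

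## 3 BalancePre

### 3.1 The Algorithm

Algorithm 1 minimizes $F$ over the box $[-R,R]^d$ by Frank–Wolfe steps. Its parameters are fixed in Appendix A.1.

**Algorithm 1 (BalancePre).** *Input:* products with $X$ and $X^\top$, budget $r$, bound $\Lambda$, slack $\rho$.

1. For $K=1,e^\theta,e^{2\theta},\dots$, set $z\leftarrow-R\mathbf 1$ and $\alpha\leftarrow1/d$, and repeat the following $T_{\max}$ times.
   - *Sketch.* Compute estimates $\hat u_\pm$ of $u_\pm$. If a linear solve misses its iteration cap, go to the next $K$.
   - *Test.* If $\alpha=16k$ and $\|\hat u_+\|_1+\alpha\|\hat u_-\|_1\le3.5k$, go to Step 2.
   - *Balance.* Set $z\leftarrow(1-\gamma)z-\gamma R\operatorname{sign}(\hat u_+-\alpha\hat u_-)$.
   - *Reweight.* Set $\alpha\leftarrow\min\{(1+\beta)\alpha,16k\}$.
2. Read off $D,E$ from $z+3\theta\mathbf 1$. Compute $P$ from a Nyström approximation of rank at most $s=\min\{m,\lfloor8k\rfloor\}$.

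**Gradual Weighting of the Bottom.** The schedule for $\alpha$ breaks the circularity described in Section 1. Estimating the gradient requires only *regularized* linear solves. Their cost grows with the number of modes above the window, but not with the number below it. We start with no modes above the window and give the bottom very little weight. As that weight grows, the bottom modes are lifted into the window, while only $\widetilde O(r+1)$ modes are ever above it.

### 3.2 Implementation and Guarantees

The vectors $u_\pm$ are the squared row norms of $\Pi_\pm^{1/2}$, which we estimate with Gaussian probes and conjugate gradients (Appendix A.2). Below, $\widetilde O$ hides factors polynomial in $\log(n\Lambda/\delta)$ and $1/\log\rho$, and $C$ is an absolute constant.

**Theorem 1 (Near-Optimal Scales at Additive Cost).** *Let $0\le r<m$ and $1<\rho\le\Lambda$. Consider either setting:*

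*(a) $\kappa^\star=\kappa_r^{\rm row}(X)$ and $E=I$;*

*(b) $m=n$ and $\kappa^\star=\kappa^{\rm both}_{r,\Lambda}(X)$.*

*With probability at least $1-\delta$, and without knowing $\kappa^\star$, BalancePre makes $\widetilde O(r+\rho\kappa^\star)$ products with $X$ and $X^\top$. It returns $D,E$ and a localized preconditioner $P$ such that all singular values of $PDXE$ lie in $[1,\rho\kappa^\star]$. The budget $s$ of $P$ satisfies*

$$
s\le Cr\Bigl(1+\frac1{\log\rho}\Bigr)\ \text{ in (a)},\qquad
s\le Cr\,\frac{\log\Lambda}{\log\rho}\ \text{ in (b)}.
$$

**Remark 1.** No incoherence, sparsity or spectral gap is assumed. Step 1 stores $O(n)$ numbers and does $O(n)$ further work per product.

Setting (a) uses only products with $XX^\top$, so it applies to any positive definite $A$, such as a Hessian. Suppose that $H\preceq A\preceq KH$ for an unknown $H=G+VV^\top$, with $G\succ0$ diagonal and $V$ of rank $r$. Then $G\preceq A$, and $A\preceq KG$ on $\ker V^\top$. Hence $\kappa_r^{\rm row}(A^{1/2})\le\sqrt K$. So $\widetilde O(r+\sqrt K)$ Hessian-vector products yield a diagonal plus rank-$O(r)$ preconditioner with condition number at most $4K$.

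**Corollary 1 (Linear Systems with Unknown Scales).** *Let $X\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, $0<\varepsilon\le1/2$ and $\kappa^\star=\kappa^{\rm both}_{r,\Lambda}(X)$. With high probability, a vector $w$ with $\|Xw-b\|\le\varepsilon\|b\|$ can be found*

*(i) with $\widetilde O(r+\kappa^\star\log(1/\varepsilon))$ products;*

*(ii) in $\widetilde O(n^2+r^\omega)$ time, if $\kappa^\star$ is at most a given constant and $\Lambda,1/\varepsilon\le\operatorname{poly}(n)$. Here $\omega$ is the matrix multiplication exponent.*

**Remark 2.** Both terms in (i) are needed even if the scales are known. At $r=0$, a general system of condition number $\kappa$ requires $\Omega(\kappa\log(1/\varepsilon))$ products (Dereziński et al., 2026). At $r=n-1$, every matrix has $\kappa_r=1$, and inverse-polynomial accuracy requires $\widetilde\Omega(n)$ products (Braverman et al., 2020).

**Corollary 2 (Spectral Descent).** *Let $\kappa^\star=\kappa_r^{\rm row}(X)$. With high probability, $\widetilde O(mn(r+\kappa^\star))$ operations suffice to compute a matrix $T$ with*

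$$\|T\|\le1,\qquad\langle X,T\rangle_F\ge\frac{\|X\|_*}{20\kappa^\star}.$$

Muon's direction attains the nuclear norm $\|X\|_*$. A constant fraction of that first-order progress is thus available at cost $\widetilde O(mn(r+1))$ whenever *some* row scaling and budget-$r$ correction make the update well conditioned.

Theorem 1 and both corollaries are proved in Appendix B.

## 4 Limits of Normalization

This section shows that the restrictions in Theorem 1 belong to the problem. Proofs are in Appendix C.

### 4.1 Both Axes of a Square Matrix

**Theorem 2 (The Range Factor Is Necessary).** *Assume the Unique Games Conjecture and fix an integer $h\ge2$. Given a rational $X\in\mathbb R^{n\times n}$, with $\Lambda=n^{10h}$, it is NP-hard to distinguish the following cases.*

- *Yes: $\kappa^{\rm both}_{r,\Lambda}(X)\le2$ for $r=\lfloor4n/h\rfloor$.*
- *No: $\kappa_s(DXE)>n$ for $s=\lfloor n/4\rfloor$ and all $D,E$, of any range.*

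We use the convention $\kappa_r=1$ for $r\ge m$.

Take $\rho=n/4$, so that $\log\Lambda/\log\rho\le20h$ for $n\ge16$. An algorithm with this slack that multiplied the budget by at most $h/16$ would distinguish the two cases. Since $h$ is arbitrary, the factor $\log\Lambda/\log\rho$ in Theorem 1(b) cannot be replaced by a sublinear function of that ratio. This holds even if polynomial time and unbounded output scales are allowed.

### 4.2 The Longer Axis

**Theorem 3 (The Longer Axis Is Intractable).** *Fix an integer $a\ge1$ and $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, no polynomial-time algorithm, given $r$ and a rational $X\in\mathbb R^{m\times n}$ with $\Lambda=n^{a+3}$, distinguishes the following cases.*

- *Yes: $\kappa_r(XE)\le2$ for some column scaling $E$ of range $\Lambda$.*
- *No: $\kappa_s(DXE)>n^a$ for all $s\le r\,2^{(\log n)^{1-\eta}}$ and all $D,E$, of any range.*

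For slack $\rho=n^a/4$, the ratio $\log\Lambda/\log\rho$ is bounded. On a square matrix, Theorem 1(b) would then need only $O(r)$ modes.

### 4.3 Comparison of the Orientations

| Axes rescaled | Factor by which the budget grows | Source |
|---|---|---|
| Shorter axis | $O(1)$ at slack 2 | Theorem 1(a) |
| Both axes, square matrix | $\Theta(\log\Lambda/\log\rho)$ at slack $\rho$ | Theorems 1(b), 2 |
| Longer axis, with or without the shorter | At least $2^{(\log n)^{1-\eta}}$, even at polynomial slack | Theorem 3 |

The lower bounds are conditional as stated above. On a rectangular layer, alternating normalization passes between the first and third rows of the table. The two orientations have symmetric formulas, but only the first admits an efficient near-optimal choice of scales. The difficulty comes from the interaction of the two stages: at $r=0$, all three problems reduce to semidefinite programming (Qu et al., 2025).

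## 5 Related Work

**Normalization in Matrix Optimizers.** MuonEq equilibrates momentum before orthogonalizing it (Chang et al., 2026). Gong et al. (2026) introduce the framework studied here and optimize the localized stage for a fixed normalization. Zhang and Lin (2026) show that normalizing after orthogonalization can cost a dimension factor.

**Diagonal Scaling.** The classical theory is due to Forsythe and Straus (1955), Bauer (1963) and van der Sluis (1969). Our equation $u_+=\alpha u_-$ is a many-mode version of the Forsythe–Straus condition, in which the two extreme eigenvectors have entries of equal magnitude. Convexity in logarithmic scales also has precedents (Sezginer and Overton, 1990; Doğan et al., 2025). Diagonal plus low-rank decompositions have been studied as recovery problems (Saunderson et al., 2012; Yeon and Anitescu, 2025).

**Closely Relevant Work.** Jambulapati et al. (2023) handle $r=0$ on one axis. In our notation, their outer-scaling algorithm takes $\widetilde O((\kappa^{\rm row}_0)^3)$ products, with no dependence on $\Lambda$. They ask for a linear dependence on $\kappa_0^{\rm row}$ and for a method that scales both axes. Theorem 1 has the linear dependence at every budget, up to logarithms of $\Lambda$, and scales both axes of square matrices with bounded range. Dereziński and Sidford (2025) obtain time $\widetilde O(n^2+r^\omega)$ when $\kappa_r(X)=O(1)$. Corollary 1 uses their solver to reach the same time on a larger class, where $\kappa_s(X)$ can be polynomially large for every $s<n/2$ (Proposition 1).

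We also use several standard tools: the method of Frank and Wolfe (1956), conjugate gradients with outliers (Axelsson and Lindskog, 1986), sketched row norms (Spielman and Srivastava, 2011), subspace iteration (Halko et al., 2011) and Nyström preconditioning (Frangella et al., 2023).

## 6 Conclusion

Near-optimal scales for a localized preconditioner cost only polylogarithmically more to find than to use in a linear solve. This holds on the shorter axis, and on both axes of a square matrix when the range is bounded. On the longer axis the problem is intractable.

Three limitations remain. (a) We report no training experiments, and the polylogarithmic factors are large. (b) The conjugate gradient bounds assume exact arithmetic. (c) At slack two, Theorem 2 rules out one constant budget factor for all polynomial ranges, but it does not show that a factor $\log n$ is required.

# Appendix

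## A Detailed Implementation and Complexity

### A.1 Parameters

Put $\theta=\frac18\log\rho$ and $c=\tanh(\theta/2)$, so $c\le\min\{\theta,1\}$. In the two settings of Theorem 1, let

$$
\text{(a)}\quad R=2\log\Lambda-\log(1-e^{-\theta/2}),\quad k=\frac{2\bar r}{c}+\frac1{16};
$$

$$
\text{(b)}\quad R=5\log\Lambda,\quad k=\frac{3R\bar r}{\theta}+\frac1{16}.
$$

Let $p$ be the least positive even integer with

$$
32\,d\,(1+16k)\,e^{-p\theta}\le c. \tag{1}
$$

Finally, set

$$
\gamma=\frac{c}{64pR^2},\quad\beta=\frac{\gamma c}{12R},\quad\zeta=\frac c{16R},\quad
T_{\max}=\Bigl\lceil\frac{2\log(16kd)+50}{\beta}\Bigr\rceil,\quad N_0=64pR(k+1).
$$

Then $p$, $R$, $1/\zeta$ and $T_{\max}$ are $\widetilde O(1)$, and $N_0=\widetilde O(r+1)$. We have $R\ge1$, and the singular values of $S$ lie in $[e^{-R},e^R]$. All iterates stay in the box $[-R,R]^d$, where $|\ell_j|\le2R$. We write $\tau=t_++\alpha t_-$.

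### A.2 Sketch-Based Gradient Estimation

Let $\chi=(Ke^{4\theta})^{1/2}$ in setting (a), and $\chi=Ke^{4\theta}$ in setting (b).

**Proposition 2.** *The Sketch step can be carried out with $\widetilde O(1)$ linear solves, each capped at $\widetilde O(N_0+\chi)$ products. If $B(z)$ has at most $N_0$ singular values above $Ke^{2\theta}$, no solve misses its cap. Except with probability $\delta$, either a solve misses its cap or*

$$
\|\hat u_+-u_+\|_1+\alpha\|\hat u_--u_-\|_1\le\zeta(\tau+k). \tag{2}
$$

*Proof.* **Matrix functions.** Write $B=B(z)$, $\mu_+=Ke^{2\theta}$ and $\mu_-=e^{-2\theta}$. Since $p$ is even,

$$
\Pi_+^{1/2}=I-\bigl(I+(B/\mu_+)^p\bigr)^{-1},\qquad\Pi_-^{1/2}=\bigl(I+(B/\mu_-)^p\bigr)^{-1}.
$$

It therefore suffices to apply $(I+M^q)^{-1}$ with $M\succ0$. Here $(M,q)=(B/\mu_\pm,p)$ in (a), and $(M,q)=(B^2/\mu_\pm^2,p/2)$ in (b).

The matrix $W=2(I+M)^{-1}-I$ has spectrum in $[-1,1]$. Partial fractions give $(I+M^q)^{-1}=f(W)$, where

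$$
f(w)=\frac1q\sum_{\nu^q=-1}\frac{\nu(1+w)}{(\nu-1)+(\nu+1)w}.
$$

For $\nu=e^{i\varphi}$, the denominator has modulus $2|i\sin(\varphi/2)+w\cos(\varphi/2)|\ge2(1/q-|\operatorname{Im}w|)$. So $f$ is analytic and bounded by $3q$ inside the ellipse with foci $\pm1$ and semi-minor axis $1/(2q)$. By Bernstein's estimate, its $j$-th Chebyshev coefficient has modulus at most $6q(1+\frac1{2q})^{-j}$.

Degree $J=O(q\log(q/\xi))$ thus gives error $\xi/2$. An error made in the three-term recurrence propagates through Chebyshev polynomials of the second kind, whose norms at $W$ are at most $J+1$. Hence $J$ solves with $I+M$, each to accuracy $\xi/\operatorname{poly}(q,J)$, apply $\Pi_\pm^{1/2}$ to a vector $g$ with error at most $\xi\|g\|$.

**Linear solves.** Under the stated hypothesis, all but $N_0$ eigenvalues of $I+M$ lie in $[1,1+\chi^2]$. Multiply the Chebyshev residual polynomial of this interval by one factor $1-\lambda/\lambda'$ for each larger eigenvalue $\lambda'$. These factors lie in $[0,1]$ on the interval. Also $\log\|I+M\|=O(R)$. So conjugate gradients reach relative residual $\xi'$ within $N_0+O(\chi(R+\log(1/\xi')))$ steps, which we take as the cap. Since $I+M\succeq I$, a small residual certifies a small error whether or not the hypothesis holds.

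**Probes.** Let $\hat u_\pm$ be the average of the entrywise squares of the computed vectors $\Pi_\pm^{1/2}g$, over $N=O(\zeta^{-2}\log(2d/\delta))$ fresh standard Gaussian vectors $g$. With exact products, entry $i$ is distributed as $(u_\pm)_i$ times a chi-square variable with $N$ degrees of freedom, divided by $N$.

With probability $1-\delta$, all these entries have relative error at most $\zeta$, and the average of $\|g\|^2$ is at most $2d$. Inexact products add at most $6\xi d$ to each $\ell_1$ error. Since $1+\alpha\le32k$, the choice $\xi=\zeta/(192d)$ gives (2). ∎

### A.3 Localized Preconditioning

**Proposition 3.** *Suppose that $\sigma_m(Y)\ge1$ and at most $s$ singular values of $Y$ exceed $K_1\ge1$. With probability $1-\delta$, $\widetilde O(s)$ products with $YY^\top$ yield a localized preconditioner $P$ with budget $s$ such that the singular values of $PY$ lie in $[1,e^\theta K_1]$. The additional work is $\widetilde O(ms^2)$.*

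*Proof.* Put $A=YY^\top-I\succeq0$. If $s=m$, compute $\hat A=A$. If $s=0$, let $\hat A=0$. Otherwise, draw a Gaussian $\Omega\in\mathbb R^{m\times s}$ and set $Q=A^j\Omega$ and $\hat A=AQ(Q^\top AQ)^\dagger Q^\top A$. Then

$$
x^\top(A-\hat A)x=\min_w\,(x-Qw)^\top A(x-Qw),
$$

so $0\preceq\hat A\preceq A$.

In an eigenbasis, split $A=A_1\oplus A_2$ and $\Omega=(\Omega_1;\Omega_2)$ after the top $s$ eigenvalues. Given a unit vector $x$, let $x'$ be its component on eigenvalues above $e^\theta\lambda_{s+1}(A)$. Choose $w=\Omega_1^{-1}(A_1^\dagger)^jx'$. Then $x-Qw$ has no component on those eigenvalues, and

$$\|x-Qw\|\le1+e^{-j\theta}\|\Omega_2\Omega_1^{-1}\|.$$

Standard Gaussian bounds give $\|\Omega_2\Omega_1^{-1}\|\le\operatorname{poly}(m/\delta)$ with probability $1-\delta$. For a suitable $j=\widetilde O(1)$, the right side is at most $e^{\theta/2}$. Thus $\|A-\hat A\|\le e^{2\theta}(K_1^2-1)$ in all cases, and

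$$
I+\hat A\preceq YY^\top\preceq e^{2\theta}K_1^2\,(I+\hat A).
$$

Take $P=(I+\hat A)^{-1/2}$. ∎

## B Analysis of BalancePre

Call $K\ge1$ *admissible* if there is a $z^\star\in[-R,R]^d$ such that all singular values of $B(z^\star)$ are at least one and at most $\bar r$ of them exceed $K$. The three lemmas below control the curvature of $F$, exhibit a descent direction, and bound the number of large modes along the entire run.

### B.1 Lemmas

**Lemma 1.** *The functions $F_\pm$ are convex, with $\nabla F_\pm=\pm u_\pm$. For all $z$ and $v$,*

$$
F(z+v)\le F(z)+\langle\nabla F(z),v\rangle+p\,e^{2p\|v\|_\infty}\|v\|_\infty^2\,\tau(z). \tag{3}
$$

*On the box, $\tau/(2p)\le F\le3R\tau$.*

*Proof.* **Comparison of $F$ and $\tau$.** Differentiation gives $0<\phi''\le2p\phi'$, and hence $\phi'\le2p\phi$. For $x\le0$ we have $\frac14e^{2px}\le\phi'(x)\le e^{2px}$, so $\phi(x)\le(2/p)\phi'(x)\le\phi'(x)$. Since $\phi'$ is increasing,

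$$
\phi(x)\le(1+\max\{x,0\})\,\phi'(x)\quad\text{for all }x. \tag{4}
$$

On the box, every argument of $\phi$ in $F$ is at most $2R$. This proves the last claim.

**Derivatives.** Write either of $F_\pm$ as $\sum_j\psi(\ell_j)$. Then $\psi$ is convex, $\psi'$ has constant sign, and $\log|\psi'|$ is $2p$-Lipschitz. Let $V=\operatorname{Diag}(v)$. Along $z+tv$ we have $\dot B=(VB+BV)/2$. So the first derivative is $\operatorname{tr}(Vg(B))$, where $g(\lambda)=\psi'(\log|\lambda|)$. This gives the gradients.

By the Daleckii–Krein formula, the second derivative is $\sum_{i,j}w_{ij}(x_i^\top Vx_j)^2$, where

$$
w_{ij}=\frac{\psi'(\ell_i)-\psi'(\ell_j)}2\cdot\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j},
$$

and $w_{ij}=\psi''(\ell_i)$ if $\lambda_i=\lambda_j$. Put $\Delta=\ell_i-\ell_j$. The second factor equals $\coth(\Delta/2)$ for eigenvalues of the same sign, and $\tanh(\Delta/2)$ for eigenvalues of opposite signs. Both have the sign of $\Delta$. Hence $w_{ij}\ge0$, which proves convexity.

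Let $a_i=|\psi'(\ell_i)|$. The Lipschitz bound and the concavity of $\tanh$ on $[0,\infty)$ give

$$
\frac{|a_i-a_j|}{a_i+a_j}\le\tanh(p|\Delta|)\le2p\tanh(|\Delta|/2).
$$

Thus $w_{ij}\le p(a_i+a_j)$, and the second derivative is at most

$$2p\sum_ia_i\|Vx_i\|^2\le2p\,t_\pm\|v\|_\infty^2.$$

Between $z$ and $z+v$, each ordered $\ell_j$ moves by at most $\|v\|_\infty$. So $t_\pm$ grows by a factor of at most $e^{2p\|v\|_\infty}$. Taylor's theorem gives (3). ∎

**Lemma 2.** *Let $K$ be admissible and $\alpha\le16k$. For every $z$ in the box, there is a $y$ in the box with*

$$\langle\nabla F(z),z-y\rangle\ge c\,(\tau(z)-k).$$

*Proof.* Put $\epsilon_0=d\,\phi'(-\theta)$. By (1), $2(1+\alpha)\epsilon_0\le c/16$.

**Setting (b).** Adding $\theta\mathbf1$ to $z$ adds $\theta$ to every $\ell_j$. By admissibility, (4) and $\phi'\le1$,

$$
F_+(z^\star+\theta\mathbf1)\le3R\bar r+\epsilon_0,\qquad F_-(z^\star-\theta\mathbf1)\le\epsilon_0 .
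$$

Convexity, $F_\pm\ge0$ and $\langle\nabla F_\pm,\mathbf1\rangle=\pm t_\pm$ imply

$$
F_\pm(z^\star\pm\theta\mathbf1)\ge\langle\nabla F_\pm(z),z^\star-z\rangle+\theta\,t_\pm(z).
$$

Adding these with weights $1$ and $\alpha$ gives $\langle\nabla F(z),z-z^\star\rangle\ge\theta(\tau-k)$. Take $y=z+(c/\theta)(z^\star-z)$.

**Setting (a).** Here positive definiteness allows a bounded direction, which removes the factor $R$. Let $G=e^{\operatorname{Diag}(z-z^\star)}$, so that $B:=B(z)=G^{1/2}B(z^\star)G^{1/2}$. Let $f(t)=(t-1)/(t+1)$ and

$$H=f(G)=-f(G^{-1}).$$

Then $\|H\|\le1$ and $H_{ii}=\tanh((z_i-z_i^\star)/2)$. So $y=z-\operatorname{diag}(H)$ lies coordinatewise between $z$ and $z^\star$, and therefore in the box. The function $f$ is increasing and concave, and $f(e^{-\theta})=-c$.

First, $B\succeq G$. A unit eigenvector $x$ of $B$ with eigenvalue at most $e^{-\theta}$ thus has $x^\top Gx\le e^{-\theta}$. By Jensen's inequality, $x^\top Hx\le-c$. The other eigenvectors have total weight at most $\epsilon_0$ in $\Pi_-$. Hence

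$$-\operatorname{tr}(\Pi_-H)\ge c\,t_--2\epsilon_0 .$$

Next, $x^\top G^{-1}x\le Kx^\top B^{-1}x$ whenever $G^{-1/2}x$ is orthogonal to the top $\bar r$ eigenvectors of $B(z^\star)$. Let $\mathcal E$ be the span of the eigenvectors of $B$ with eigenvalue at least $Ke^\theta$. On a subspace of $\mathcal E$ of codimension at most $\bar r$, unit vectors satisfy $x^\top G^{-1}x\le e^{-\theta}$, and so $x^\top Hx\ge c$.

The compression of $H-cI$ to $\mathcal E$ therefore has at most $\bar r$ negative eigenvalues, each at least $-2$. The matrix $\Pi_+$ preserves $\mathcal E$, satisfies $0\preceq\Pi_+\preceq I$, and has trace at most $\epsilon_0$ on $\mathcal E^\perp$. Hence

$$\operatorname{tr}(\Pi_+H)\ge c\,t_+-2\bar r-2\epsilon_0 .$$

The claim follows from $\langle\nabla F(z),z-y\rangle=\operatorname{tr}(\Pi_+H)-\alpha\operatorname{tr}(\Pi_-H)$. ∎

**Lemma 3.** *Suppose that (2) holds at every completed Sketch step.*

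*(i) If the Test succeeds for any $K$, then all singular values of $B(z)$ exceed $e^{-3\theta}$, and at most $8k$ of them exceed $Ke^{3\theta}$.*

*(ii) If $K$ is admissible, then every iterate has at most $N_0$ singular values above $Ke^{2\theta}$, and the Test succeeds within $T_{\max}$ iterations.*

*Proof.* Since $\zeta\le1/16$, passing the Test implies $\tau\le4k$. Conversely, once $\alpha=16k$, the Test passes whenever $\tau\le3k$.

(i) We have $t_+\le4k$ and $t_-\le1/4$. By (1), $\phi'(\theta)>1/2$. So each singular value of at most $e^{-3\theta}$ would contribute more than $1/2$ to $t_-$. Likewise, each singular value above $Ke^{3\theta}$ contributes more than $1/2$ to $t_+$.

(ii) **One step.** The point $w=-R\operatorname{sign}(\hat u_+-\alpha\hat u_-)$ minimizes the estimated linear function over the box. With $y$ from Lemma 2, (2) gives

$$
\langle\nabla F,w-z\rangle\le\langle\nabla F,y-z\rangle+2R\zeta(\tau+k)\le-c(\tau-k)+\tfrac c8(\tau+k).
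$$

The step $v=\gamma(w-z)$ has $\|v\|_\infty\le2\gamma R$. The last term of (3) is therefore at most $8p\gamma^2R^2\tau=\gamma c\tau/8$. Thus

$$F(z+v)\le F(z)-\gamma c\bigl(\tfrac34\tau-\tfrac98k\bigr).$$

Reweighting multiplies the potential by at most $1+\beta$. We have $\beta F(z)\le3R\beta\tau=\gamma c\tau/4$ and $\frac98(1+\beta)\le\frac54$. So the potential at the next iteration satisfies

$$
F_{\rm next}\le F-\frac{\gamma c}2\Bigl(\tau-\frac52k\Bigr). \tag{5}
$$

**The invariant.** Initially every $\ell_j\le0$, so $t_+\le1$ by (1). Also $\alpha t_-\le1$, and hence $F\le6R$. Substituting $\tau\ge F/(3R)$ into (5) gives

$$
F_{\rm next}\le\Bigl(1-\frac{\gamma c}{6R}\Bigr)F+\frac{\gamma c}{6R}\cdot\frac{15}2Rk .
$$

By induction, $F\le8R(k+1)$ throughout. Each singular value above $Ke^{2\theta}$ contributes at least $\phi'(0)=1/4$ to $t_+\le2pF$. So there are at most $N_0$ of them, and no solve misses its cap.

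**Termination.** The weight reaches $16k$ within $\lceil2\log(16kd)/\beta\rceil$ iterations. After that, each failed Test has $\tau>3k$, and (5) lowers $F$ by at least $\gamma ck/4$. Since $F\ge0$ and $k\ge1/16$, this happens at most

$$\frac{32R(k+1)}{\gamma ck}\le\frac{46}\beta$$

times. The total is less than $T_{\max}$. ∎

### B.2 Proof of Theorem 1

**An admissible target in (b).** Take optimal $D,E$ of range $\Lambda$. The corresponding $z$ has $\|z\|_\infty\le2\log\Lambda$, and $\sigma_m(DXE)\in[\Lambda^{-3},\Lambda^3]$. Subtract $\log\sigma_m(DXE)$ from every coordinate. The result lies in the box and shows that $\kappa^\star$ is admissible.

**An admissible target in (a).** By the definition of $\kappa^\star$, there is a positive diagonal $G\preceq S$ such that $S\preceq e^{\theta/2}(\kappa^\star)^2G$ on a subspace of codimension $r$. Put

$$G'=e^{-\theta/2}G+(1-e^{-\theta/2})\Lambda^{-2}I.$$

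Then $G'\preceq S$, and $S\preceq e^\theta(\kappa^\star)^2G'$ on the same subspace. The diagonal entries of $G'$ lie in $[e^{-R},e^R]$. So $z_i^\star=-\log G'_{ii}$ shows that $e^\theta(\kappa^\star)^2$ is admissible.

**Cost.** Any number above an admissible target is admissible. The first admissible guess thus satisfies $K\le e^\theta\kappa^\star$ in (b), and $K\le e^{2\theta}(\kappa^\star)^2$ in (a). Up to that point there are $\widetilde O(1)$ Sketch steps, and $\chi\le\rho\kappa^\star$ in each.

Apply Proposition 2 with a union bound over these steps. By Lemma 3(ii), Step 1 ends no later than the first admissible guess. It uses $\widetilde O(N_0+\rho\kappa^\star)=\widetilde O(r+\rho\kappa^\star)$ products.

**Quality.** The final shift multiplies $B(z)$ by $e^{3\theta}$. By Lemma 3(i), $Y=DXE$ has $\sigma_m(Y)\ge1$, and at most $s$ of its singular values exceed $K_1$. Here $K_1=(Ke^{6\theta})^{1/2}$ in (a), and $K_1=Ke^{6\theta}$ in (b). In both cases $K_1\le e^{7\theta}\kappa^\star$.

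Proposition 3 now puts the singular values of $PY$ in $[1,e^\theta K_1]\subseteq[1,\rho\kappa^\star]$. Finally, $s\le\lfloor8k\rfloor$, which is zero if $r=0$. For $r\ge1$, the stated bounds follow from the definition of $k$, using $1/c\le1+2/\theta$ and $\rho\le\Lambda$. ∎

### B.3 Proofs of the Corollaries

*Proof of Corollary 1.* Run Step 1 with $\rho=2$ and read off $Y=DXE$. Then $\kappa_s(Y)\le2\kappa^\star$, and $D$ has condition number at most $\Lambda^5$. It suffices to solve $Yy=Db$ to relative residual $\varepsilon\Lambda^{-5}$ and return $w=Ey$.

By the polynomial argument in Proposition 2, conjugate gradients on the normal equations take $s+O(\kappa^\star\log(\Lambda/\varepsilon))$ steps. This proves (i).

For (ii), we use Theorem 3 of Dereziński and Sidford (2025) in the following form. Let $A$ have $d$ columns, polynomially bounded condition number, and $\sigma_{j+1}(A)/\sigma_d(A)=O(1)$. Then least squares in $A$ can be solved to inverse-polynomial relative accuracy, with high probability, in time $\widetilde O(\operatorname{nnz}(A)+d^2+j^\omega)$.

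Run Step 1 with the given constant as the only guess $K$. Each solve $(I+B^2/\mu_\pm^2)x=g$ is a least-squares problem with matrix $(B/\mu_\pm;\,I)$ and right-hand side $(0;\,g)$. The singular values of this matrix lie in $[1,\operatorname{poly}(n)]$. By Lemma 3(ii), all but $N_0$ of them are $O(1)$.

Each of the $\widetilde O(1)$ solves therefore takes $\widetilde O(n^2+r^\omega)$ time. If $N_0\ge d$, direct inversion meets the same bound. The same argument applies to the final system in $Y$. ∎

*Proof of Corollary 2.* Apply Theorem 1(a) with $\rho=2$, and put $H=D^{-1}P^{-2}D^{-1}$. This is a diagonal matrix plus a positive semidefinite matrix of rank $s=O(r)$. The known number $K_2=e^\theta K_1\le2\kappa^\star$ satisfies

$$H\preceq XX^\top\preceq K_2^2H.$$

Choose integers $j_0\le j_1$ with $j_1-j_0=O(\log\Lambda)$ such that $[4^{j_0},4^{j_1}]$ contains the spectrum of $H$. Define

$$J=\sum_{j=j_0}^{j_1}2^j(H+4^jI)^{-1}.$$

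For an eigenvalue $\lambda$ of $H$, the $j$-th term of $H^{1/2}J$ equals $1/(t+1/t)$ with $t=2^j/\sqrt\lambda$. One term is at least $2/5$, and two geometric series bound the sum by $4$. Hence $\frac25H^{-1/2}\preceq J\preceq4H^{-1/2}$.

Set $T=JX/(4K_2)$. Since $J$ commutes with $H$, we have $TT^\top\preceq JHJ/16\preceq I$. Operator monotonicity gives $H^{-1/2}\succeq(XX^\top)^{-1/2}$, so

$$
\langle X,T\rangle_F=\frac{\operatorname{tr}(JXX^\top)}{4K_2}\ge\frac{\|X\|_*}{10K_2}\ge\frac{\|X\|_*}{20\kappa^\star}.
$$

By the Woodbury identity, each term of $JX$ costs $O(mn(s+1))$ operations. ∎

## C Hardness Proofs

### C.1 Proof of Theorem 2

We use the following consequence of the hardness theorem for DAG vertex deletion of Svensson (2013). Assume the Unique Games Conjecture and fix $h\ge2$. Given a directed acyclic graph on $N$ vertices, it is NP-hard to distinguish two cases.

- *Yes:* deleting some set of at most $2N/h$ vertices leaves no path on more than $2h$ vertices.
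- *No:* deleting any set of at most $N/2$ vertices leaves a path on $20h$ vertices.

**Construction.** We may assume that $N$ is large. Let $n=2N$ and $M=n^2$. Define $G\in\mathbb R^{N\times N}$ by $G_{vv}=0$, by $G_{uv}=M$ if $(u,v)$ is an arc, and by $G_{uv}=M^{-5h}$ otherwise. With $f=(1,1)^\top$ and $g=(1,-1)^\top$, put

$$
X=I+G\otimes fg^\top,\qquad\text{so that}\qquad X^{-1}=I-G\otimes fg^\top .
$$

The formula for the inverse holds because $g^\top f=0$. Both matrices have norm at most $1+nM\le\Lambda=M^{5h}$.

**Completeness.** For a surviving vertex $v$, let $j(v)\in\{1,\dots,2h\}$ be the number of vertices on a longest surviving path ending at $v$. On both coordinates of $v$, set $D_v=M^{2j(v)}$ and $E_v=M^{-2j(v)}$. For a deleted vertex, set $D_v=E_v=M^{5h}$. These scales have range $\Lambda$. Let $Y=DXE$.

The diagonal blocks of $Y^{-1}$ are $I/(D_vE_v)$ and have norm at most one. The entries of block $(u,v)$, for $u\ne v$, have modulus $G_{uv}/(E_uD_v)$. This is at most $1/M$ in each case:

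- If both vertices survive and $(u,v)$ is an arc, then $j(v)>j(u)$, so $E_uD_v\ge M^2$.
- If both survive and $(u,v)$ is not an arc, then $G_{uv}=M^{-5h}$ and $E_uD_v\ge M^{-4h}$.
- If either is deleted, then $E_uD_v\ge M^h\ge M^2$.

Hence $\|Y^{-1}\|\le1+1/n$.

The submatrix of $Y$ on the surviving coordinates has identity diagonal blocks. Its other entries have modulus $G_{uv}D_uE_v=G_{uv}/(E_uD_v)\le1/M$. So it also has norm at most $1+1/n$. The deleted rows and columns contribute rank at most $8N/h=4n/h$. Therefore $\kappa_r(Y)\le(1+1/n)^2\le2$.

**Soundness.** Suppose that $Y=DXE$ has $\sigma_n(Y)=1$ and $\sigma_{s+1}(Y)\le n$. The scales may now differ between the two coordinates of a vertex. Put

$$f_v=e_v\otimes f,\qquad g_v=e_v\otimes g,\qquad a_v=\|Df_v\|,\qquad b_v=\|E^{-1}f_v\|.$$

Since $Xf_v=f_v$, the matrix $Y$ maps $E^{-1}f_v$ to $Df_v$. For different $v$, these vectors have disjoint supports. Thus at most $s\le N/2$ vertices have $a_v>nb_v$. Delete them.

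For $u\ne v$, block $(u,v)$ of $Y^{-1}$ has norm $G_{uv}b_u\|D^{-1}g_v\|\le1$. Cauchy–Schwarz gives $a_v\|D^{-1}g_v\|\ge2$. For distinct surviving vertices we therefore have

$$G_{uv}\,b_u\le a_v\le n\,b_v .$$

In the No case, a path on $20h$ vertices survives. Multiply this inequality over its arcs and over the pair leading from its last vertex back to its first. The factors $b_v$ cancel, leaving

$$M^{20h-1}M^{-5h}\le n^{20h}=M^{10h}.$$

This is a contradiction. ∎

### C.2 Proof of Theorem 3

A Min-Rep instance gives a graph on $N$ vertices whose edges are partitioned into $q$ nonempty classes. A *cover* is a vertex set that contains both endpoints of at least one edge from each class. Let $\mathrm{OPT}$ be the least size of a cover, and let $n$ be the total number of vertices and edges.

For every $\eta>0$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within a factor $2^{(\log n)^{1-\eta}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$ (Kortsarz, 2001). Constant factors can be absorbed by changing $\eta$. It therefore suffices to construct $X$ such that

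1. $\kappa_{\mathrm{OPT}}(XE)\le2$ for some $E$ of range $\Lambda$;
2. $\kappa_s(DXE)>n^a$ for all $D,E$ and all $s<\mathrm{OPT}/2$.

**Construction.** Let $m=N+q$ and $M=n^{a+2}$, so that $\Lambda=Mn$. We may assume $m\ge4$ and $n\ge48$. Write the standard basis of $\mathbb R^m$ as $e_1,\dots,e_N,f_1,\dots,f_q$.

The matrix $X_0$ has a column $e_i$ for each vertex $i$, and a column $f_t+M(e_i+e_j)$ for each edge $\{i,j\}$ of class $t$. Put

$$X=QX_0,\qquad Q=I-\tfrac2m\mathbf1\mathbf1^\top .$$

The matrix $Q$ is symmetric and orthogonal, and all its entries have modulus at least $2/m$.

We have $\|X\|\le M\sqrt{3n}\le\Lambda$. The vertex columns of $X_0$, together with one edge column per class, form a square matrix whose inverse has norm at most $1+M\sqrt{2n}$. Hence $\sigma_m(X)\ge1/\Lambda$.

**Completeness.** Take an optimal cover $\mathcal S$, and select one covered edge from each class. Assign column scales as follows: $\Lambda$ to vertices in $\mathcal S$, one to the other vertices and the selected edges, and $1/\Lambda$ to the unselected edges.

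The vertex columns and selected edge columns of $X_0E$ form the square matrix

$$
\begin{pmatrix}E_0&MA\\0&I\end{pmatrix},\qquad\text{with inverse}\qquad\begin{pmatrix}E_0^{-1}&-MA/\Lambda\\0&I\end{pmatrix}.
$$

Here $E_0$ holds the vertex scales, and $A$ is the incidence matrix of the selected edges, which is supported on the rows in $\mathcal S$. The inverse has norm at most $1+\sqrt{2/n}\le5/4$. Further columns cannot decrease $\sigma_m$, so $\sigma_m(X_0E)\ge4/5$.

Now delete the rows in $\mathcal S$. The square part leaves distinct coordinate rows, and the unselected columns have norm at most $M\sqrt{3n}/\Lambda\le1/4$. Hence $\sigma_{\mathrm{OPT}+1}(X_0E)\le5/4$. Since $Q$ is orthogonal, $\kappa_{\mathrm{OPT}}(XE)\le25/16\le2$.

**Soundness.** Let $Y=DXE$. Multiply $D$ and $E$ by scalars so that $\|D^{-1}\|=1$ and $\sigma_m(Y)=1$. For each class $t$, the vector $y=D^{-1}Qf_t$ has norm at least $2/m$. Therefore

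$$\|EX_0^\top f_t\|=\|Y^\top y\|\ge2/m .$$

The nonzero entries of $EX_0^\top f_t$ are the scales of the edges of class $t$. So each class has an edge of scale at least $2n^{-3/2}$. Choose one such edge per class. Their endpoints form a cover, and so number at least $\mathrm{OPT}$.

Let $\mathcal F$ be a minimal subset of the chosen edges with the same set of endpoints. Then $|\mathcal F|\ge\mathrm{OPT}/2$. By minimality, each edge of $\mathcal F$ has an endpoint that lies on no other edge of $\mathcal F$. Choose one such endpoint per edge.

These rows and the columns of $\mathcal F$ form a diagonal submatrix of $X_0E$, with diagonal entries at least $2Mn^{-3/2}>n^a$. Finally, $X_0E=QD^{-1}Y$, so

$$\sigma_{|\mathcal F|}(Y)\ge\sigma_{|\mathcal F|}(X_0E)>n^a .$$

Thus $\kappa_s(Y)>n^a$ for every $s<\mathrm{OPT}/2$. ∎
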